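\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tg}{\mathrm{tan}}
\newcommand{\pD}{\partial D}

\title[Third grade fluids with injection and suction]
{Third grade fluids with Navier-slip, injection and suction: global solutions, and optimal control in two dimensions}
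\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study incompressible third grade fluids with $\alpha_1,\beta>0$ in a smooth bounded domain, under a Navier-slip condition, when fluid enters and leaves through the boundary. The usual boundary conditions do not determine such a flow. We complete them by prescribing the tangential part of $y-\alpha_1\Delta y$ where the fluid enters. In dimensions two and three we construct global $H^2$ solutions, for data of any size and any arrangement of injection and suction. Different inflow data give different flows, and there is at most one $H^3$ solution. In dimension two, the $H^2$ solution is unique if suction takes place on whole boundary components at a rate bounded from below. If injection has this property, compatible $H^3$ data produce a global $H^3$ solution. In the latter setting we prove that the velocity tracking problem has an optimal injection--suction control, and we derive the first order optimality condition.
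\end{abstract}

\maketitle
\noindent\textbf{MSC:} 35Q35, 49K20, 76A05, 76D55

\tableofcontents

\section{Introduction}

We consider a third grade fluid in a bounded domain with permeable walls. We want to steer its velocity $y$ towards a target $y_d$ by blowing and sucking fluid through the walls. The cost is
\[
J(c,y)=\frac12\int_0^T\|y-y_d\|_2^2\,dt+\frac\lambda2|c|^2,\qquad \lambda\ge0,
\]
where the control $c$ collects the boundary data and the body force $U$, and $|c|$ is its $L^2$ norm. The velocity obeys
\begin{equation}\label{eq:intro}
\begin{gathered}
\partial_tv(y)-\nu\Delta y+(y\cdot\nabla)v(y)+\sum_jv(y)^j\nabla y^j-(\alpha_1+\alpha_2)\dv(A^2)-\beta\dv(|A|^2A)=U-\nabla\mathbf P,\\
\dv y=0,\qquad v(y)=y-\alpha_1\Delta y,\qquad A=A(y)=\nabla y+\nabla y^T .
\end{gathered}
\end{equation}
This is the form that the equations of grade three take after the thermodynamic analysis of Fosdick and Rajagopal \cite{FR}.

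Before controlling this flow one has to decide what the state equation is. The term $(y\cdot\nabla)v(y)$ is of third order. At an impermeable wall, $y\cdot\nabla$ is a tangential derivative, and the boundary conditions of the Navier--Stokes theory suffice. At a permeable wall the order of the equation in the normal direction goes up by one, and they no longer do. This shortage of boundary conditions is an old difficulty for fluids of differential type, see Rajagopal \cite{R}. Rigorous work on it has concentrated on steady flows. A one dimensional flow past a porous plate is treated in \cite{RST}. For steady plane second grade fluids, Girault and Scott \cite{GS} assume tangential boundary data, while Bernard \cite{Be} and Pollock and Scott \cite{PS} add a condition at the inlet. For unsteady third grade fluids, the large data theory is due to Busuioc and Iftimie, in the whole space \cite{BI1} and for impermeable walls with Navier-slip \cite{BI2}. They obtain global $H^2$ solutions in dimensions two and three, and uniqueness and $H^3$ regularity in dimension two. We do not know of a corresponding result when the fluid crosses the boundary.

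On the control side, Chemetov and Cipriano \cite{CC} solved the injection--suction problem for the plane Navier--Stokes equations with slip. The optimal control of third grade fluids was begun by Tahraoui and Cipriano \cite{TC}, whose paper is our starting point. It relies on \cite{BI2}, so the walls are impermeable and the control is a body force. Stochastic versions are studied in \cite{TC2,KC}, and a boundary control problem for mixing by second grade fluids in \cite{K}.

We keep the Navier-slip condition of \cite{BI2,TC}, prescribe the normal velocity $a$, and prescribe the tangential part of $v(y)$ on the inflow set $\{a<0\}$. For $\alpha_1,\beta>0$ and without smallness assumptions, we prove the following.
\begin{enumerate}
\item In dimensions two and three there is a global $H^2$ solution, wherever $a$ changes sign. Different inflow data give different solutions, and there is at most one $H^3$ solution. So the inflow datum can be chosen freely, and for $H^3$ flows it is the only datum that was missing.
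\item In dimension two, the $H^2$ solution is unique if suction occurs on whole boundary components, at a rate bounded from below. Injection may occur through arbitrary slots in the other components.
\item In dimension two, regular compatible data give a global $H^3$ solution if injection occurs on whole components, at a rate bounded from below. Suction may occur through arbitrary slots in the other components. In this setting there is an optimal control, and it satisfies a first order optimality condition.
\end{enumerate}
We do not prove uniqueness of $H^2$ solutions in dimension three or for a general sign pattern, and we do not treat the no-slip condition.

The main obstacle is that the $H^1$ energy estimate, on which the theory for impermeable walls rests, does not close. It contains a boundary flux of second derivatives of $y$. For existence we prove the $H^1$ and $H^2$ estimates together, each absorbing the bad term of the other. For uniqueness we measure the difference of two flows by its projection onto the fields that vanish on the suction boundary. In this weaker norm the transport term produces a boundary dissipation, which controls exactly the part lost in the projection (Proposition \ref{prop:key}). The same inequality for the reversed flow gives the $H^3$ estimate.

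Several ingredients come from earlier work. Testing with $\PP v(y)$, and the treatment of the cubic term at the $H^2$ and $H^3$ levels, follow \cite{BI2}. Our inflow condition is the analogue of prescribing the full velocity at the inlet for the Euler equations \cite{AKM,GKM}, and we impose it by upwinding as in \cite{LR}. The logarithmic uniqueness argument is Yudovich's \cite{Y}. Auxiliary test functions with mixed boundary conditions were used for Euler flows with sources and sinks in \cite{WP,NS}.

Section \ref{S2} contains the setting and the statements. Global solutions are constructed in Section \ref{S3}. Section \ref{S4} proves the estimate for the transport term, and Section \ref{S5} the uniqueness and stability results. The $H^3$ solution is built in Section \ref{S6}. Sections \ref{S7} and \ref{S8} deal with the adjoint equation and the control problem.

\section{Formulation of the control problem and main results}\label{S2}

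\subsection{The state equation}
Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain with smooth boundary, not necessarily simply connected. Its outward normal is $\eta$, and $[f]_\tg=f-(f\cdot\eta)\eta$. Fix $T>0$ and set $Q=D\times(0,T)$, $\Sigma=\pD\times(0,T)$. We assume throughout that
\[
\nu\ge0,\qquad \alpha_1>0,\qquad \beta>0,\qquad \alpha_2\in\mathbb R,
\]
and we write
\[
S(A)=\nu A+(\alpha_1+\alpha_2)A^2+\beta|A|^2A,\qquad B(u,v)=(u\cdot\nabla)v+\sum_jv^j\nabla u^j .
\]
The state equation is
\begin{equation}\label{eq:state}
\begin{cases}
\partial_tv(y)+B(y,v(y))-\dv S(A(y))=U-\nabla\mathbf P,\quad \dv y=0&\text{in }Q,\\
y\cdot\eta=a,\qquad [A(y)\eta]_\tg=0&\text{on }\Sigma,\\
[v(y)]_\tg=h&\text{on }\{a<0\},\\
y(0)=y_0&\text{in }D .
\end{cases}
\end{equation}
We put $a^\pm=\max(\pm a,0)$. The basic hypothesis on the data is the following.
\begin{itemize}
\item[(H-1)] $a\in C([0,T];H^{5/2}(\pD))$ and $\int_{\pD}a(t)=0$ for all $t$. The field $h\in L^2(\Sigma)$ is tangent, and $U\in L^2(Q)$. The field $y_0\in H^2(D)$ is divergence free, with $y_0\cdot\eta=a(0)$ and $[A(y_0)\eta]_\tg=0$.
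\end{itemize}
Some results need one of two further hypotheses, in which $a_0>0$ is a constant.
\begin{itemize}
\item[(H-2)] $d=2$, and there is a union $\Gamma_+$ of components of $\pD$ such that, at all times, $a\ge a_0$ on $\Gamma_+$ and $a\le0$ on $\pD\setminus\Gamma_+$.
\item[(H-3)] $d=2$, and there is a union $\Gamma_-$ of components of $\pD$ such that, at all times, $a\le-a_0$ on $\Gamma_-$ and $a\ge0$ on $\pD\setminus\Gamma_-$. Moreover $y_0\in H^3(D)$, $[v(y_0)]_\tg=h(0)$ on $\Gamma_-$, and
\[
(a,h,U)\in\mathcal X:=H^1(0,T;H^{7/2}(\pD))\times H^1(0,T;H^{3/2}(\Gamma_-))\times L^2(0,T;H^1(D)).
\]
\end{itemize}
Under (H-3) we write $\Sigma_-=\Gamma_-\times(0,T)$.

\subsection{Functional spaces and notations}
We denote by $(\cdot,\cdot)$ the product of $L^2(D)$ and by $\|\cdot\|_q$ the norm of $L^q(D)$, for scalars, vectors and matrices alike. Let
\begin{align*}
H&=\{u\in L^2(D):\ \dv u=0,\ u\cdot\eta=0\text{ on }\pD\},& V&=H\cap H^1(D),\\
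W&=\{u\in V\cap H^2(D):\ [A(u)\eta]_\tg=0\text{ on }\pD\},& \widetilde W&=W\cap H^3(D).
\end{align*}
The Leray projector $\PP$ onto $H$ is bounded on every $H^k(D)$, and on $L^4(D)$ by \cite{FM}. By Korn's inequality,
\[
(u,z)_V=(u,z)+\frac{\alpha_1}2(A(u),A(z))
\]
is an equivalent inner product on $H^1(D)$. If $u\in H^2(D)$ is divergence free and $[A(u)\eta]_\tg=0$, then $(v(u),\phi)=(u,\phi)_V$ for all $\phi\in V$.

Set $[u,\phi]=(u\cdot\nabla)\phi-(\phi\cdot\nabla)u$. For divergence free $u\in H^2(D)$ and $v,\phi\in H^1(D)$,
\begin{equation}\label{eq:green}
(B(u,v),\phi)=-([u,\phi],v)+\int_{\pD}(u\cdot\eta)\,v\cdot\phi,\qquad B(u,\phi)=[u,\phi]+A(u)\phi .
\end{equation}
If $r\in H^1(D)$ is a gradient, then $B(u,r)=\nabla(u\cdot r)$. Hence
\begin{equation}\label{eq:gauge}
\PP B(u,r)=0,\qquad ([u,\phi],r)=\int_{\pD}(u\cdot\eta)\,r\cdot\phi\quad\text{for }\phi\in V .
\end{equation}

Let $\Gamma$ be a union of components of $\pD$, possibly empty, and $V_\Gamma=\{\phi\in V:\phi=0\text{ on }\Gamma\}$. We use the Stokes problem
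\begin{equation}\label{eq:stokes}
\begin{gathered}
v(u)+\nabla\pi=f,\quad\dv u=0\quad\text{in }D,\\
u=0\quad\text{on }\Gamma,\qquad u\cdot\eta=g,\quad[A(u)\eta]_\tg=\sigma\quad\text{on }\pD\setminus\Gamma .
\end{gathered}
\end{equation}
Let $k\ge0$ be an integer, $f\in H^k$, $g\in H^{k+3/2}$ with zero integral, and $\sigma\in H^{k+1/2}$ tangent. Then \eqref{eq:stokes} has a unique solution $u\in H^{k+2}(D)$, bounded by these norms of the data \cite{SS,ADN}. The regularity theory is local, so different components may carry different conditions. We name three solution operators:
\begin{itemize}
\item $u=\cG g$ when $\Gamma=\emptyset$, $f=0$ and $\sigma=0$;
\item $u=\cK_\Gamma f$ when $g=0$ and $\sigma=0$, so that $(\cK_\Gamma f,\phi)_V=(f,\phi)$ for all $\phi\in V_\Gamma$;
\item $\cK=\cK_\emptyset$, which maps $H$ onto $W$ and has inverse $w\mapsto\PP v(w)$.
\end{itemize}
On $H$ the operator $\cK_\Gamma$ is compact, self-adjoint and injective. Its eigenfunctions are smooth, and they form an orthogonal basis of both $H$ and $V_\Gamma$.

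Write $\cR w=(I-\PP)v(w)$ for $w\in W$. Every divergence free $y\in H^2(D)$ that satisfies \eqref{eq:state}$_2$ splits as
\begin{equation}\label{eq:split}
\begin{gathered}
y=G+w,\qquad G=\cG a,\qquad w=\cK m,\qquad m=\PP v(y),\\
v(y)=m+r,\qquad r=v(G)+\cR w .
\end{gathered}
\end{equation}
Both terms of $r$ are gradients. Finally, let
\[
\cD(y)=\int_D|A(y)|^2|\nabla A(y)|^2\,dx .
\]

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:state} is a divergence free field $y\in L^\infty(0,T;H^2)\cap C([0,T];H^1)$ that satisfies \eqref{eq:state}$_2$, \eqref{eq:state}$_4$ and the following condition. There is a tangent field $\mu$ with $\sqrt{a^+}\mu\in L^2(\Sigma)$ such that, for all $\phi\in V$ and in the sense of distributions on $(0,T)$,
\begin{equation}\label{eq:weak}
\frac d{dt}(v(y),\phi)-([y,\phi],v(y))+(S(A(y)),\nabla\phi)+\int_{\pD}(a^+\mu-a^-h)\cdot\phi=(U,\phi).
\end{equation}
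A solution is \emph{strong} if it belongs to $L^\infty(0,T;H^3)$.
\end{definition}

The field $\mu$ is an unknown: it is the outflow trace of $v(y)$.

\begin{lemma}\label{lem:strong}
Let $y\in L^\infty(0,T;H^3)\cap C([0,T];H^1)$ be divergence free and satisfy \eqref{eq:state}$_2$ and \eqref{eq:state}$_4$. Then $y$ is a solution if and only if
\begin{equation}\label{eq:strong}
\partial_t\PP v(y)=\PP\big[U+\dv S(A(y))-B(y,v(y))\big],\qquad [v(y)]_\tg=h\ \text{ a.e. on }\{a<0\}.
\end{equation}
In that case one can take $\mu=[v(y)]_\tg$.
\end{lemma}

\begin{proof}
On $\pD$, the normal $\eta$ is an eigenvector of $A(y)$, hence of $S(A(y))$. By \eqref{eq:green}, identity \eqref{eq:weak} reads
\[
\frac d{dt}(v,\phi)=(U+\dv S-B(y,v),\phi)+\int_{\pD}\big[a^+(v-\mu)-a^-(v-h)\big]\cdot\phi,\qquad v=v(y).
\]
So \eqref{eq:strong} is sufficient. Conversely, the compactly supported elements of $V$ are dense in $H$, and they give the first equation in \eqref{eq:strong}. The boundary integral then vanishes for all $\phi\in V$. Every smooth tangent field is the trace of such a $\phi$, and $a^+a^-=0$. This gives the second equation.
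\end{proof}

\subsection{Control problem}
Let $d=2$ and fix $y_0$, $\Gamma_-$, $a_0$, a target $y_d\in L^2(Q)$ and $\lambda\ge0$. The control is $c=(a,h,U)$. The admissible set $\mathcal U_{ad}$ is a nonempty, bounded, closed and convex subset of $\mathcal X$ whose elements satisfy (H-1) and (H-3). These hypotheses are themselves closed convex constraints on $c$. Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the product and norm of $L^2(\Sigma)\times L^2(\Sigma_-)\times L^2(Q)$. The problem is
\begin{equation}\label{eq:P}
\min_{c\in\mathcal U_{ad}}\big\{J(c,y):\ y\text{ is the strong solution of \eqref{eq:state} with data }c\big\}.
\end{equation}

For a strong solution $y$, the linearized operator is
\[
L_yz=B(y,v(z))+B(z,v(y))-\dv\big[S'(A(y))A(z)\big].
\]
Let $\mathcal Y=\{z\in L^\infty(0,T;\widetilde W)\cap H^1(0,T;W):z(0)=0\}$.

\begin{definition}
An \emph{adjoint state} for $y$ is a pair $(p,q)\in L^2(0,T;H)\times L^2(\Sigma_-)$, with $q$ tangent, such that
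\begin{equation}\label{eq:adj}
\int_0^T(\partial_tv(z)+L_yz,p)\,dt+\int_{\Sigma_-}v(z)\cdot q=\int_0^T(y-y_d,z)\,dt\qquad\text{for all }z\in\mathcal Y .
\end{equation}
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:exist}
Let $d\in\{2,3\}$ and assume {\rm(H-1)}.
\begin{enumerate}
\item Problem \eqref{eq:state} has a solution with $\|y\|^2_{L^\infty(0,T;H^2)}+\int_0^T\cD(y)\,dt\le C$. The constant depends only on $D$, $T$, the material moduli and the norms of the data in {\rm(H-1)}.
\item If two inflow data $h$ differ on a subset of $\{a<0\}$ of positive measure, the other data being equal, then they have no solution in common.
\item There is at most one strong solution.
\end{enumerate}
\end{theorem}

In particular, whenever $a\not\equiv0$, the problem without \eqref{eq:state}$_3$ has infinitely many global solutions.

\begin{theorem}\label{thm:unique}
Under {\rm(H-1)} and {\rm(H-2)}, the solution of \eqref{eq:state} is unique. If two sets of data satisfy these hypotheses with the same $\Gamma_+$ and $a_0$, and a hat denotes a difference, then
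\[
\|\hat y\|^2_{L^2(0,T;H^1)}\le C\varepsilon^\theta,\qquad
\varepsilon=\|\hat y_0\|_{H^1}^2+\|\hat a\|^2_{L^2(0,T;H^{3/2})}+\|\widehat{a^-h}\|^2_{L^2(\Sigma)}+\|\hat U\|^2_{L^2(Q)} .
\]
The constants $C$ and $\theta\in(0,1]$ are uniform on sets of data that are bounded in the norms of {\rm(H-1)}.
\end{theorem}

\begin{theorem}\label{thm:strong}
Under {\rm(H-1)} and {\rm(H-3)}, problem \eqref{eq:state} has exactly one strong solution. Its norm in $L^\infty(0,T;H^3)\cap H^1(0,T;H^2)$ is bounded in terms of $D$, $T$, the material moduli, $a_0$, $\|y_0\|_{H^3}$ and $\|(a,h,U)\|_{\mathcal X}$.
\end{theorem}

\begin{theorem}\label{thm:control}
Problem \eqref{eq:P} has a solution. If $c=(a,h,U)$ is optimal with state $y$, then $y$ has an adjoint state $(p,q)$. For every $c'=(a',h',U')\in\mathcal U_{ad}$, with $g=\cG(a'-a)$,
\begin{equation}\label{eq:opt}
\int_0^T\big[(y-y_d,g)+(U'-U-L_yg,p)\big]dt+\int_{\Sigma_-}\big(h'-h-v(g)\big)\cdot q+\lambda\langle c,c'-c\rangle\ge0 .
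\end{equation}
\end{theorem}

\begin{remark}
If $a\not\equiv0$, each of (H-2) and (H-3) requires $\pD$ to have at least two components. The basic example is the flow between two porous cylinders. In an annulus centred at the origin, both hypotheses hold for $y_0=x/|x|^2$, $a=y_0\cdot\eta$, $h=0$ and any $U\in L^2(0,T;H^1)$. For $a\equiv0$ we recover the results of \cite{BI2}.
\end{remark}

\section{Existence of a global solution}\label{S3}

In this section $d\in\{2,3\}$. Constants may depend on $D$, $T$, the moduli and $\sup_t\|a(t)\|_{H^{5/2}}$. In particular $\|G\|_{H^3}\le C$. The identity
\begin{equation}\label{eq:second}
2\partial_i\partial_jy_k=\partial_iA_{jk}+\partial_jA_{ik}-\partial_kA_{ij}
\end{equation}
shows that $|\nabla^2y|\le C|\nabla A(y)|$ pointwise.

\subsection{Two consequences of the Navier-slip condition}
These lemmas adapt observations from \cite{BR,BI2}.

\begin{lemma}\label{lem:R}
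For $w\in W$ we have $\|\cR w\|_4\le C\|w\|_{W^{1,4}}$, and $\|\cR w\|_{H^k}\le C\|w\|_{H^{k+1}}$ for $k=0,1,2$.
\end{lemma}

\begin{proof}
Let $\Omega_{ij}=\partial_jw_i-\partial_iw_j$, so that $\dv\Omega=\Delta w$. Extend $\eta$ smoothly to $\overline D$. For a tangent vector $\tau$,
\[
\tau\cdot\Omega\eta=\tau\cdot A(w)\eta-2\eta\cdot\partial_\tau w=2w\cdot\partial_\tau\eta .
\]
Since the shape operator is symmetric, $\Omega\eta=\xi$ on $\pD$, where $\xi=2(w\cdot\nabla)\eta$. Put $\Omega'=\xi\otimes\eta-\eta\otimes\xi$. The matrix $\Omega-\Omega'$ is skew and annihilates $\eta$ on $\pD$, so its divergence is orthogonal to gradients. Therefore $\cR w=-\alpha_1(I-\PP)\dv\Omega'$. The matrix $\Omega'$ is linear in $w$ with smooth coefficients, and the bounds follow.
\end{proof}

\begin{lemma}\label{lem:cubic}
Let $y=G+w$ with $w\in\widetilde W$, and $A=A(y)$. Then
\[
(\dv(|A|^2A),\Delta y)\ge\tfrac14\cD(y)-C\big(1+\|y\|_{W^{1,4}}^4\big).
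\]
\end{lemma}

\begin{proof}
Let $\Xi=|A|^2A$. Two integrations by parts give
\[
(\dv\Xi,\Delta y)=\tfrac12(\nabla\Xi,\nabla A)+\int_{\pD}\big(\Xi\eta\cdot\Delta y-\tfrac12\Xi:\partial_\eta A\big),
\]
and $(\nabla\Xi,\nabla A)\ge\cD(y)$. Put $\gamma=|y|+|\nabla y|+|G|+|\nabla G|+|\nabla^2G|$.

At a boundary point choose Cartesian axes with $e_d=\eta$, and let $i,j<d$. One tangential derivative of $[A\eta]_\tg=0$ gives $|\partial_iA_{jd}|\le C|A|$. Two tangential derivatives of $w\cdot\eta=0$ give $|\partial_i\partial_jy_d|\le C\gamma$. By \eqref{eq:second}, $|\partial_dA_{ij}|\le C\gamma$. As $A$ is trace free, also $|\partial_dA_{dd}|\le C\gamma$. Hence $|\Delta y\cdot\eta|=|\sum_k\partial_kA_{dk}|\le C\gamma$. Since $\Xi_{id}=0$, the boundary integrand is bounded by $C|A|^3\gamma$.

The traces of $G$, $\nabla G$ and $\nabla^2G$ are bounded in $L^4(\pD)$. Using the embedding $W^{1,1}(D)\hookrightarrow L^1(\pD)$ and $|\nabla^2y|\le C|\nabla A|$, we obtain
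\[
\int_{\pD}|A|^3\gamma\le C+C\big\||A|^3(|y|+|\nabla y|)\big\|_{W^{1,1}}\le C+C\|y\|^4_{W^{1,4}}+C\cD(y)^{1/2}\|y\|^2_{W^{1,4}} .
\]
Young's inequality concludes the proof.
\end{proof}

\subsection{Approximation}
Take $\mu=[v(y)]_\tg$ in \eqref{eq:weak}. By \eqref{eq:split} and \eqref{eq:gauge}, that identity becomes
\begin{equation}\label{eq:gal}
(\partial_tm,\phi)-([y,\phi],m)+(S(A(y)),\nabla\phi)+\int_{\pD}\big[a^+m+a^-(r-h)\big]\cdot\phi=(U,\phi).
\end{equation}
Let $H_n$ be spanned by the first $n$ eigenfunctions of $\cK$. We look for $m_n(t)\in H_n$ such that \eqref{eq:gal} holds for all $\phi\in H_n$, with
\[
w_n=\cK m_n\in H_n,\qquad y_n=G+w_n,\qquad r_n=v(y_n)-m_n .
\]
The initial value $m_n(0)$ is the orthogonal projection of $\PP v(y_0)$ onto $H_n$. This system of ordinary differential equations has a local solution.

\subsection{Uniform estimates}
The next lemma applies to $m_n$ and, by Lemma \ref{lem:strong}, to strong solutions.

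\begin{lemma}\label{lem:apriori}
Let $T'\le T$, and let $m\in L^\infty(0,T';V)\cap H^1(0,T';H)$ satisfy $\|m(0)\|_2\le\|v(y_0)\|_2$. Define $w$, $y$ and $r$ by \eqref{eq:split}. Suppose that, for a.e.\ $t$, \eqref{eq:gal} holds with $\phi=m(t)$ and with $\phi=w(t)$. Then
\[
\sup_{[0,T']}\|m\|_2^2+\int_0^{T'}\Big(\cD(y)+\int_{\pD}|a||m|^2\Big)dt\le C\big(1+\|y_0\|^2_{H^2}+\|U\|^2_{L^2(Q)}+\|h\|^2_{L^2(\Sigma)}\big).
\]
\end{lemma}

\begin{proof}
Write $A=A(y)$, $\cD=\cD(y)$ and
\[
E=1+\|m\|_2^2,\qquad N=1+\|A\|_4^4,\qquad\cF=\int_{\pD}|a||m|^2,\qquad k=\|U\|_2^2+\|h\|^2_{L^2(\pD)} .
\]
By Lemma \ref{lem:R}, $\|y\|^2_{H^2}+\|r\|^2_{H^1}\le CE$.

\emph{Rigid motions.} If $D$ has a rotational symmetry, $A$ does not control all of $w$. Let $Z$ be the $L^2$ projection of $w$ onto the finite dimensional space $\{Z\in V:A(Z)=0\}$. Korn's inequality gives $\|y-Z\|^4_{W^{1,4}}\le CN$. Since $\cR Z=0$, Lemma \ref{lem:R} yields
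\begin{equation}\label{eq:mZ}
m-Z=-\alpha_1\Delta y+\varrho,\qquad \varrho=y-Z-v(G)-\cR(w-Z),\qquad\|\varrho\|_4^4\le CN .
\end{equation}
Moreover $(Z\cdot\nabla)Z=-\frac12\nabla|Z|^2$, and so $(AZ,Z)=-2(y,(Z\cdot\nabla)Z)=\int_{\pD}a|Z|^2$.

\emph{Estimate in $H^2$.} The choice $\phi=m$ gives
\[
\tfrac12E'+\tfrac12\cF=-\tfrac12(Am,m)+(\dv S(A),m)+(U,m)+\int_{\pD}a^-(h-r)\cdot m .
\]
The last two terms are at most $\frac14\cF+C(E+k)$. By \eqref{eq:mZ},
\[
|(Am,m)|\le|(A(m-Z),m+Z)|+|(AZ,Z)|\le C(\cD+N)^{1/2}E^{1/2}+CE .
\]
The linear and quadratic parts of $S$ contribute at most $CE+C\cD^{1/2}E^{1/2}$. For the cubic part, note that $(\dv(|A|^2A),Z)=0$. We use \eqref{eq:mZ} and apply Lemma \ref{lem:cubic} to $y-Z$:
\[
(\dv(|A|^2A),m)\le-\frac{\alpha_1}4\cD+CN+C\cD^{1/2}N^{1/2}.
\]
Young's inequality now gives
\begin{equation}\label{eq:H2}
\tfrac12E'+\tfrac14\cF+\frac{\alpha_1\beta}8\cD\le C_1N+C(E+k).
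\end{equation}

\emph{Estimate in $H^1$.} Take $\phi=w$. We have $(\partial_tm,w)=\frac12\frac d{dt}\|w\|_V^2$ and $|([y,w],m)|=|([G,w],m)|\le CE$. Also
\[
(S(A),\nabla w)=\tfrac12(S(A),A-A(G))\ge\frac\beta4N-C .
\]
Hence
\begin{equation}\label{eq:H1}
\frac12\frac d{dt}\|w\|_V^2+\frac\beta4N\le C\cF^{1/2}E^{1/2}+C(E+k).
\end{equation}
Add $4C_1/\beta$ times \eqref{eq:H1} to \eqref{eq:H2}. The terms in $N$ cancel, and $C\cF^{1/2}E^{1/2}\le\frac18\cF+CE$. Gronwall's lemma gives the result.
\end{proof}

\subsection{Transition to the limit}
\begin{proof}[Proof of Theorem \ref{thm:exist}, parts (1) and (2)]
By Lemma \ref{lem:apriori}, $m_n$ exists on $[0,T]$ and $y_n$ is bounded in $L^\infty(0,T;H^2)$. Thus $S(A(y_n))$ is bounded in $L^\infty(0,T;L^2)$. The lemma also bounds $\sqrt{a^+}\,v(y_n)$ in $L^2(\Sigma)$. Take $\phi=\partial_tw_n$ in \eqref{eq:gal}. Since $(\partial_tm_n,\partial_tw_n)=\|\partial_tw_n\|_V^2$, we find that $\partial_tw_n$ is bounded in $L^2(0,T;V)$.

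By the Aubin--Lions--Simon theorem, a subsequence satisfies $y_n\to y$ in $C([0,T];W^{1,4})$ and weakly-$*$ in $L^\infty(0,T;H^2)$. Then $[y_n,\phi]\to[y,\phi]$ strongly in $L^2(Q)$. Moreover $S(A(y_n))$ and $|A(y_n)|\nabla A(y_n)$ converge weakly in $L^2(Q)$ to the corresponding expressions in $y$. Along a further subsequence, $\sqrt{a^+}[v(y_n)]_\tg$ has a weak limit in $L^2(\Sigma)$. This limit vanishes where $a^+=0$, so it has the form $\sqrt{a^+}\mu$. We obtain \eqref{eq:weak} for $\phi\in\bigcup_nH_n$, and by density for $\phi\in V$. This proves (1).

If one field $y$ satisfies \eqref{eq:weak} with $(h_1,\mu_1)$ and with $(h_2,\mu_2)$, then $a^+(\mu_1-\mu_2)=a^-(h_1-h_2)$ a.e.\ on $\Sigma$. Hence $h_1=h_2$ a.e.\ on $\{a<0\}$, which proves (2).
\end{proof}

\section{An estimate for the transport term}\label{S4}

In this section $d=2$. We write $\nabla^\perp=(-\partial_2,\partial_1)$, $\tau=(-\eta_2,\eta_1)$, $\phi_\tau=\phi\cdot\tau$ and $\partial_\tau\eta=\kappa\tau$. For $\phi\in V\cap H^2(D)$ we have $\Delta\phi=\nabla^\perp\curl\phi$ in $D$, and on $\pD$
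\begin{equation}\label{eq:bdry}
\curl\phi=\tau\cdot A(\phi)\eta+2\kappa\phi_\tau,\qquad\tau\cdot\partial_\eta\phi=\curl\phi-\kappa\phi_\tau .
\end{equation}
For $u,\phi\in H^2(D)$ set
\[
\Theta(u,\phi)=\big\||\nabla u||\nabla\phi|\big\|_2+\big\||\nabla^2u||\phi|\big\|_2+(1+\|u\|_{H^2})\|\phi\|_V .
\]

\begin{prop}\label{prop:key}
Let $\Gamma$ be a union of components of $\pD$. Let $u\in H^2(D)$ be divergence free, with $u\cdot\eta\ge a_0>0$ on $\Gamma$. For $m\in H$ put $\phi=\cK_\Gamma m$ and $\zeta=\cK m-\phi$. Then
\[
([u,\phi],m)\le-c_0\|\zeta\|^2_{W^{1,4}}+C\,\Theta(u,\phi)^2,
\]
where $c_0,C>0$ depend only on $D$, $\alpha_1$ and $a_0$.
\end{prop}

No sign is required of $u\cdot\eta$ on $\Gamma'=\pD\setminus\Gamma$.

\begin{proof}
Let $w=\cK m$, $\omega=\curl\phi$, $\psi=[u,\phi]$ and $\Theta=\Theta(u,\phi)$. We have $\psi=\nabla^\perp s$ with $s=u_1\phi_2-u_2\phi_1\in H^2(D)$, and $\|s\|_{H^1}\le C\Theta$. By \eqref{eq:stokes}, $m=v(\phi)+\nabla\pi$, so
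\begin{equation}\label{eq:three}
(\psi,m)=(\psi,\phi)-\alpha_1(\psi,\Delta\phi)+(\psi,\nabla\pi).
\end{equation}
The first term is at most $C\Theta^2$.

\emph{Step 1: $\zeta$ is controlled by the boundary vorticity.} The field $v(\zeta)$ is a gradient. By \eqref{eq:bdry}, $\sigma=\tau\cdot A(\zeta)\eta$ equals $-\omega$ on $\Gamma$ and $0$ on $\Gamma'$. Thus
\[
(\zeta,\xi)_V=\alpha_1\int_{\pD}\sigma\,\xi_\tau\qquad\text{for all }\xi\in V .
\]
The map $\sigma\mapsto\zeta$ defined by this identity is bounded from $H^{-1/2}(\pD)$ to $H^1(D)$. By \eqref{eq:stokes} it is also bounded from $H^{1/2}(\pD)$ to $H^2(D)$. By interpolation it maps $L^2(\pD)$ to $H^{3/2}(D)\hookrightarrow W^{1,4}(D)$. Hence
\begin{equation}\label{eq:zeta}
\|\zeta\|_{W^{1,4}}\le C\|\omega\|_{L^2(\Gamma)} .
\end{equation}

\emph{Step 2: the principal term.} We have
\[
-(\psi,\Delta\phi)=(\curl\psi,\omega)-\int_{\pD}\omega\,\psi_\tau,\qquad
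|\curl\psi-u\cdot\nabla\omega|\le C\big(|\nabla u||\nabla\phi|+|\nabla^2u||\phi|\big).
\]
Therefore
\[
-(\psi,\Delta\phi)\le\int_{\pD}\Big(\tfrac12(u\cdot\eta)\omega^2-\omega\,\psi_\tau\Big)+C\Theta^2 .
\]
On $\Gamma$ we have $\phi=0$, so $\psi_\tau=(u\cdot\eta)\omega$ by \eqref{eq:bdry}, and the integrand is $-\frac12(u\cdot\eta)\omega^2$. On $\Gamma'$,
\[
\omega=2\kappa\phi_\tau,\qquad\psi_\tau=(u\cdot\eta)\kappa\phi_\tau+u_\tau\partial_\tau\phi_\tau-\phi_\tau\,\tau\cdot\partial_\tau u .
\]
The only term that contains a derivative of $\phi$ is $\kappa u_\tau\partial_\tau(\phi_\tau^2)$, and we integrate it by parts along $\Gamma'$. The integral over $\Gamma'$ is then at most $C\int_{\pD}(|u|+|\nabla u|)|\phi|^2\le C\Theta^2$. So
\begin{equation}\label{eq:principal}
-(\psi,\Delta\phi)\le-\frac{a_0}2\|\omega\|^2_{L^2(\Gamma)}+C\Theta^2 .
\end{equation}

\emph{Step 3: the pressure.} The field $\psi$ need not be tangent to $\Gamma'$, so the last term of \eqref{eq:three} need not vanish. Choose a smooth function $\chi$ equal to $1$ near $\Gamma'$ and to $0$ near $\Gamma$. Since $s=0$ on $\Gamma$, we have $(1-\chi)s\in H^1_0(D)$. Hence
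\[
(\psi,\nabla\pi)=(\nabla^\perp(\chi s),\nabla\pi),\qquad\nabla\pi=m-v(\phi)=v(\zeta)-\cR w .
\]
By Lemma \ref{lem:R}, $\|\cR w\|_2\le C(\|\phi\|_V+\|\zeta\|_V)$.

The function $\varpi=\curl\zeta\in H^1(D)$ solves $\varpi-\alpha_1\Delta\varpi=0$, and $\varpi=2\kappa\zeta_\tau$ on $\Gamma'$. Extend $\kappa\tau$ smoothly to $\overline D$. Let $\chi_1$ be smooth, equal to $1$ on the support of $\chi$ and to $0$ near $\Gamma$. Testing with $\chi_1^2(\varpi-2\kappa\tau\cdot\zeta)\in H_0^1(D)$ gives $\|\chi_1\nabla\varpi\|_2\le C\|\zeta\|_V$. As $v(\zeta)=\zeta-\alpha_1\nabla^\perp\varpi$, we conclude that
\[
|(\psi,\nabla\pi)|\le C\Theta\big(\|\phi\|_V+\|\zeta\|_V\big).
\]
Insert this bound, \eqref{eq:principal} and \eqref{eq:zeta} in \eqref{eq:three}, and apply Young's inequality.
\end{proof}

To estimate $\Theta$ we use two inequalities valid in the plane:
\begin{align}
\|f\|_\infty&\le C\|f\|_{H^1}\log^{1/2}\big(2+\|f\|_{H^2}/\|f\|_{H^1}\big),\label{eq:BG}\\
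\big\||f|^jg\big\|_2&\le C\|f\|^j_{H^1}\|g\|_2\log^{j/2}\big(2+\|g\|_{H^1}/\|g\|_2\big),\qquad j=1,2 .\label{eq:prod}
\end{align}
The first is due to Brezis and Gallou\"et \cite{BG}. For the second, H\"older's inequality bounds the left side by $\|f\|_{jq}^j\|g\|_2^{1-4/q}\|g\|_4^{4/q}$ for $q\ge4$. Use $\|f\|_{q}\le C\sqrt q\,\|f\|_{H^1}$ and choose $q=8\log(2+\|g\|_{H^1}/\|g\|_2)$. The right sides of \eqref{eq:BG} and \eqref{eq:prod} are increasing in each norm that they contain, so these norms may be replaced by upper bounds.

\section{Stability results}\label{S5}

\subsection{Solutions in $H^2$}
\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $y_1,y_2$ be solutions for the two sets of data, and $\hat y=y_1-y_2$. For the moment, constants may depend on the data and on $\|y_i\|_{L^\infty(0,T;H^2)}$. Put
\[
m=\PP v(\hat y),\qquad\phi=\cK_{\Gamma_+}m,\qquad\zeta=\cK m-\phi,\qquad\hat G=\cG\hat a,\qquad Y=\|\phi\|_V^2 .
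\]
Then $\hat y=\hat G+\phi+\zeta$, and $\phi$ is bounded in $L^\infty(0,T;H^2)$. Moreover $\phi$ is the $(\cdot,\cdot)_V$-projection of $\hat y$ onto $V_{\Gamma_+}$, so $Y(0)\le C\|\hat y_0\|^2_{H^1}$.

For test functions $\xi\in V_{\Gamma_+}$, the unknown outflow traces drop out of \eqref{eq:weak}:
\[
\frac d{dt}(\phi,\xi)_V=([y_1,\xi],v(\hat y))+([\hat y,\xi],v(y_2))-(\hat S,\nabla\xi)+\int_{\pD}\widehat{a^-h}\cdot\xi+(\hat U,\xi),
\]
where $\hat S=S(A(y_1))-S(A(y_2))$. It follows that $\phi\in H^1(0,T;V_{\Gamma_+})$, and we may take $\xi=\phi(t)$. Set $\Lambda=Y\log(2+1/Y)$ and $b=\|\hat a\|_{H^{3/2}}+\|\zeta\|_{W^{1,4}}$.

In the first term, write $v(\hat y)=m+v(\hat G)+\cR(\phi+\zeta)$. Apply \eqref{eq:prod} to $|\nabla y_1||\nabla\phi|$ and \eqref{eq:BG} to $\phi$. This gives $\Theta(y_1,\phi)^2\le C\Lambda$. Proposition \ref{prop:key} and Lemma \ref{lem:R} then yield
\[
([y_1,\phi],v(\hat y))\le-c_0\|\zeta\|^2_{W^{1,4}}+C\Lambda+CbY^{1/2}.
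\]
Since $[\phi,\phi]=0$, the second term is $([\hat G+\zeta,\phi],v(y_2))\le CbY^{1/2}$.

For the third term, $|\hat S|\le C\gamma\,|\nabla\hat y|$, where $\gamma=1+|A(y_1)|^2+|A(y_2)|^2$ is bounded in $L^4(D)$. By \eqref{eq:prod} with $j=2$,
\[
|(\hat S,\nabla\phi)|\le C\big(b+\|\gamma\nabla\phi\|_2\big)Y^{1/2}\le CbY^{1/2}+C\Lambda .
\]
Young's inequality and an integration in time give
\[
Y(t)+c_0\int_0^t\|\zeta\|^2_{W^{1,4}}\,ds\le\Phi(t):=C\varepsilon+C\int_0^t\Lambda\,ds .
\]

We may assume $\varepsilon>0$; otherwise we replace it by a positive number and let that number tend to $0$. The function $\Phi$ is bounded, say by $M/3$, and $\Lambda$ is an increasing function of $Y$. Hence $\Phi'\le C\Phi\log(M/\Phi)$, and
\[
\Phi(T)\le M\big(\Phi(0)/M\big)^{\exp(-CT)} .
\]
This proves the estimate and the uniqueness. Every solution is now the one of Theorem \ref{thm:exist}(1), so the constants are uniform on bounded sets of data.
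\end{proof}

\subsection{Strong solutions}
Here $d\in\{2,3\}$ and the sign of $a$ is arbitrary. Constants depend on the $L^\infty(0,T;H^3)$ norms of the strong solutions involved.

\begin{lemma}\label{lem:lin}
Let $y$ be a strong solution and $z\in\mathcal Y$. Put $\xi=\PP v(z)$ and $f=\PP[\partial_tv(z)+B(y,v(z))]$. Then
\[
\frac d{dt}\|\xi\|_2^2\le C\|\xi\|_2^2+\|f\|_2^2+2\int_{\pD}a^-\big|[v(z)]_\tg\big|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gauge}, $\partial_t\xi+\PP B(y,\xi)=f$. Take the product with $\xi$ and use
\[
2(B(y,\xi),\xi)=\int_{\pD}a|\xi|^2+(A(y)\xi,\xi).
\]
On $\pD$ we have $\xi=[v(z)-\cR z]_\tg$, and $\|\cR z\|_{L^2(\pD)}\le C\|\xi\|_2$ by Lemma \ref{lem:R}.
\end{proof}

\begin{prop}\label{prop:lip}
Let $y_1,y_2$ be strong solutions with the same $y_0$, for data that satisfy {\rm(H-1)} and $\{a_1<0\}=\{a_2<0\}$. Then
\[
\|\hat y\|_{L^\infty(0,T;H^2)}\le C\big(\|\hat a\|_{L^\infty(0,T;H^{5/2})}+\|\hat h\|_{L^2(\{a_1<0\})}+\|\hat U\|_{L^2(Q)}\big).
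\]
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:lin} to $y_1$ and $z=\hat y-\cG\hat a=\cK\PP v(\hat y)\in\mathcal Y$. By \eqref{eq:strong} and \eqref{eq:gauge},
\[
f=\PP\big[\hat U+\dv\hat S-B(\hat y,v(y_2))\big].
\]
Multiplication by an $H^2$ function is bounded on $H^1(D)$. Hence
\[
\|f\|_2\le\|\hat U\|_2+C\|\hat y\|_{H^2}\le\|\hat U\|_2+C\big(\|\xi\|_2+\|\hat a\|_{H^{3/2}}\big).
\]
On $\{a_1<0\}$ we have $[v(z)]_\tg=\hat h-[v(\cG\hat a)]_\tg$. Gronwall's lemma gives the result.
\end{proof}

This proves part (3) of Theorem \ref{thm:exist}.

\section{Existence of a strong solution}\label{S6}

We prove Theorem \ref{thm:strong}. Uniqueness is already known. In this section, constants depend on the quantities listed in that theorem.

\subsection{Reduction to a homogeneous inflow condition}
For a field $g$ on $\Gamma_-$, let $\Psi$ be the biharmonic function with $\Psi=0$ on $\pD$, with $\partial_\eta\Psi=g_\tau$ on $\Gamma_-$, and with $\partial_\eta\Psi=0$ on the rest of $\pD$. Let $\chi_\epsilon$ equal $1$ near $\Gamma_-$, be supported in the layer $D_\epsilon$ of width $\epsilon$ along $\Gamma_-$, and satisfy $|\nabla\chi_\epsilon|\le C/\epsilon$. Put $\cL g=\nabla^\perp(\chi_\epsilon\Psi)$.

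Then $\cL g=[g]_\tg$ on $\Gamma_-$, and $\cL$ is bounded from $H^{k-1/2}(\Gamma_-)$ to $V\cap H^k(D)$ for $k=1,2$. The Poincar\'e and H\"older inequalities in $D_\epsilon$ give
\[
\|\cL g\|_2\le C\|\nabla\Psi\|_{L^2(D_\epsilon)}\le C\epsilon^{1/4}\|g\|_{H^{1/2}},
\]
with $C$ independent of $\epsilon$. By Lemma \ref{lem:R}, the operator $\cM=\cL\cR\cK$ is bounded from $H$ to $V$ and from $V$ to $H^2(D)$. We fix $\epsilon$ so small that its norm on $H$ is at most $\frac12$.

Let $\ell=\cL(v(G)-h)\in H^1(0,T;H^2)$, and take as unknown
\[
\phi=(I+\cM)m+\ell .
\]
Each $\phi\in V$ determines $m=(I+\cM)^{-1}(\phi-\ell)$ and $y=G+\cK m$. From $m-\phi=-\cM m-\ell$ we get $m\in V$ and
\begin{equation}\label{eq:equiv}
\|y\|_{H^2}\le C(1+\|\phi\|_2),\qquad\|y\|_{H^3}+\|m-\phi\|_{H^2}\le C(1+\|\phi\|_V).
\end{equation}
By \eqref{eq:split}, $\phi=[v(y)]_\tg-h$ on $\Gamma_-$. So \eqref{eq:strong} is equivalent to
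\begin{equation}\label{eq:phi}
\phi\in V_{\Gamma_-},\qquad\partial_t\phi=(I+\cM)\PP F+\partial_t\ell,\qquad F=U+\dv S(A(y))-B(y,m).
\end{equation}
The initial value $\phi_0=(I+\cM)\PP v(y_0)+\ell(0)$ lies in $V_{\Gamma_-}$ by (H-3). By \eqref{eq:green}, the equation in \eqref{eq:phi} can be written as $\partial_t\phi=\PP([-y,\phi]+f)$, where
\[
f=U+\dv S(A(y))-A(y)\phi-B(y,m-\phi)+\cM\PP F+\partial_t\ell .
\]

\subsection{Approximation and uniform estimates}
We project \eqref{eq:phi} and $\phi_0$ onto the span of the first $n$ eigenfunctions of $\cK_{\Gamma_-}$. Let $\phi_n$ be the local solution, and let $y_n,m_n,F_n,f_n$ be the associated fields. Put
\[
X_n=3+\|\phi_n\|_V^2,\qquad A_n=A(y_n),\qquad k=1+\|U\|^2_{H^1}+\|\partial_t\ell\|^2_{H^1}\in L^1(0,T).
\]

\begin{lemma}\label{lem:loglog}
There is a nondecreasing function $K$, independent of $n$, such that
\[
\frac d{dt}\log\log X_n\le K(\|\phi_n\|_2)\,\big(k+\cD(y_n)\big).
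\]
\end{lemma}

\begin{proof}
In this proof $C$ may also increase with $\|\phi_n\|_2$. By \eqref{eq:equiv}, $\|y_n\|_{H^2}\le C$ and $\|y_n\|^2_{H^3}\le CX_n$.

Test the equation with $\xi=\cK_{\Gamma_-}^{-1}\phi_n$, which belongs to the Galerkin space. With $\zeta=\cK\xi-\phi_n$ we have
\[
(\partial_t\phi_n,\xi)=\tfrac12X_n',\qquad(f_n,\xi)=(\PP f_n,\phi_n+\zeta)_V .
\]
Proposition \ref{prop:key} applies with $\Gamma=\Gamma_-$ and $u=-y_n$. Its negative term absorbs $\zeta$, and we obtain
\begin{equation}\label{eq:X}
X_n'\le C\,\Theta(y_n,\phi_n)^2+C\|f_n\|^2_{H^1}.
\end{equation}

Apply \eqref{eq:BG} to $\nabla y_n$, and \eqref{eq:prod} to $|\phi_n||\nabla^2y_n|$ with $g=\nabla^2y_n$. This gives
\[
\|A_n\phi_n\|^2_{H^1}\le C\,\Theta(y_n,\phi_n)^2\le CX_n\log X_n .
\]
By \eqref{eq:equiv} and the smoothing property of $\cM$,
\begin{gather*}
\|B(y_n,m_n-\phi_n)\|^2_{H^1}\le CX_n,\\
\|\cM\PP F_n\|^2_{H^1}\le C\|F_n\|_2^2\le C\big(k+X_n+\|S(A_n)\|^2_{H^1}\big).
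\end{gather*}
It remains to bound the stress. We have $\||A_n|^2\|^2_{H^1}\le C(1+\cD(y_n))$ and $\||A_n|^2\|_{H^2}\le CX_n$. The Moser product inequality, followed by \eqref{eq:BG} for $|A_n|^2$, yields
\[
\|S(A_n)\|^2_{H^2}\le C\big(1+\|A_n\|_\infty^4\big)X_n\le C\big(1+\cD(y_n)\big)X_n\log X_n .
\]
Inserting these bounds in \eqref{eq:X} proves the lemma.
\end{proof}

\subsection{Transition to the limit}
Lemma \ref{lem:apriori} does not apply to $y_n$, because $m_n$ and $\cK m_n$ are not test functions of this scheme. We apply it to the limit instead. It provides a constant $M$ such that every strong solution on an interval $[0,T']\subset[0,T]$ satisfies
\begin{equation}\label{eq:M}
\sup_{[0,T']}\|\phi\|_2+\int_0^{T'}\cD(y)\,dt<M .
\end{equation}
Define $R$ by
\[
\log\log R=1+\log\log\big(3+\|\phi_0\|_V^2\big)+K(M)\big(\|k\|_{L^1(0,T)}+M\big).
\]
Let $T_n\le T$ be the largest time such that $X_n\le R$ on $[0,T_n]$. Both $\|\phi_n\|_2$ and $\cD(y_n)$ are bounded in terms of $X_n$. By Lemma \ref{lem:loglog}, there is therefore $\delta>0$, independent of $n$, such that $\phi_n$ exists and $X_n\le2R$ up to time $\min(T,T_n+\delta)$. Pass to a subsequence with $T_n\to T_*$, and put $T'=\min(T,T_*+\delta/2)$.

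For large $n$, $\phi_n$ is bounded in $L^\infty(0,T';V_{\Gamma_-})$, and by the equation in $H^1(0,T';H)$. A subsequence converges in $C([0,T'];H)$ and weakly-$*$ in $L^\infty(0,T';V_{\Gamma_-})$. Then $y_n\to y$ weakly-$*$ in $L^\infty(0,T';H^3)$ and strongly in $C([0,T'];H^s)$ for all $s<3$. Thus $F_n\rightharpoonup F$ in $L^2(D\times(0,T'))$, and the limit solves \eqref{eq:phi}. By Lemma \ref{lem:strong}, $y$ is a strong solution on $[0,T']$.

Now $y$ satisfies \eqref{eq:M}. By the strong convergence, so do $\phi_n$ and $y_n$ for large $n$. Lemma \ref{lem:loglog} then gives $X_n<R$ on $[0,T']$. Hence $T_n\ge T'$ for large $n$, and $T_*\ge T'$. This forces $T'=T$. The bounds in Theorem \ref{thm:strong} follow from $X_n<R$, \eqref{eq:equiv} and $\partial_ty=\cG\partial_ta+\cK\PP F$. \qed

\section{Adjoint equation}\label{S7}

\begin{prop}\label{prop:adj}
Assume {\rm(H-1)} and {\rm(H-3)}. Then the strong solution $y$ has an adjoint state.
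\end{prop}

\begin{proof}
For $z\in\mathcal Y$ put
\[
\mathcal Tz=\big(\PP[\partial_tv(z)+L_yz],\ [v(z)]_\tg\big)\in L^2(0,T;H)\times L^2(\Sigma_-).
\]
The last two terms of $L_yz$ are bounded in $L^2(D)$ by $C\|z\|_{H^2}$. So Lemma \ref{lem:lin} and Gronwall's lemma give $\|z\|_{L^\infty(0,T;H^2)}\le C\|\mathcal Tz\|$. Hence $\mathcal Tz\mapsto\int_0^T(y-y_d,z)\,dt$ is a well defined and bounded linear form on the range of $\mathcal T$. The Riesz theorem in the closure of this range provides $(p,q)$.
\end{proof}

\begin{remark}
A formal integration by parts in \eqref{eq:adj} gives the adjoint equation of \cite{TC} in $Q$, together with $p(T)=0$, $p=0$ on the suction set $\{a>0\}$, and $q=|a|p$ on $\Sigma_-$. We do not use this interpretation, and we do not claim that the adjoint state is unique. The next section applies to any adjoint state.
\end{remark}

\section{Existence of an optimal control and optimality condition}\label{S8}

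\subsection{Existence of an optimal control}
Let $(c_n,y_n)$ be a minimizing sequence for \eqref{eq:P}. Along a subsequence, $c_n\rightharpoonup c$ in $\mathcal X$, and $c\in\mathcal U_{ad}$. By Theorem \ref{thm:strong}, $y_n$ is bounded in $L^\infty(0,T;H^3)\cap H^1(0,T;H^2)$. A further subsequence converges to some $y$, weakly-$*$ in this space and strongly in $C([0,T];H^s)$ for $s<3$. This suffices to pass to the limit in \eqref{eq:strong} and in the other boundary and initial conditions, which are linear. So $y$ is the strong solution for $c$. Since $J$ is weakly lower semicontinuous, $c$ is optimal.

\subsection{A necessary optimality condition}
Let $c$ be optimal with state $y$, and let $(p,q)$ be given by Proposition \ref{prop:adj}. For $c'\in\mathcal U_{ad}$ and $0<\rho<1$, let $y_\rho$ be the state for $c_\rho=c+\rho(c'-c)$. Put $\hat y=y_\rho-y$. Theorem \ref{thm:strong} and Proposition \ref{prop:lip} give
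\begin{equation}\label{eq:rho}
\|\hat y\|_{L^\infty(0,T;H^3)}\le C,\qquad\|\hat y\|_{L^\infty(0,T;H^2)}\le C\rho .
\end{equation}

With $g=\cG(a'-a)$, the field $z=\hat y-\rho g$ belongs to $\mathcal Y$. By \eqref{eq:strong},
\begin{gather*}
\PP[\partial_tv(z)+L_yz]=\PP\big[\rho(U'-U-L_yg)-\mathcal E_\rho\big],\\
[v(z)]_\tg=\rho\big(h'-h-[v(g)]_\tg\big)\quad\text{on }\Sigma_-,
\end{gather*}
where
\[
\mathcal E_\rho=B(\hat y,v(\hat y))-\dv\big[S(A(y_\rho))-S(A(y))-S'(A(y))A(\hat y)\big].
\]
By \eqref{eq:rho}, $\|\mathcal E_\rho\|_{L^2(Q)}\le C\rho$. On the other hand, $\mathcal E_\rho$ is at least quadratic in $\hat y$. For $\xi\in C_c^\infty(Q)$, one integration by parts gives $|\int_Q\mathcal E_\rho\cdot\xi|\le C_\xi\,\rho^2$. Therefore $\mathcal E_\rho/\rho\rightharpoonup0$ in $L^2(Q)$.

Inserting $z$ in \eqref{eq:adj} yields the duality relation
\[
\lim_{\rho\to0}\frac1\rho\int_0^T(y-y_d,\hat y)\,dt=\int_0^T\big[(y-y_d,g)+(U'-U-L_yg,p)\big]dt+\int_{\Sigma_-}\big(h'-h-v(g)\big)\cdot q .
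\]
Finally, by optimality and \eqref{eq:rho},
\[
0\le J(c_\rho,y_\rho)-J(c,y)=\int_0^T(y-y_d,\hat y)\,dt+\lambda\rho\langle c,c'-c\rangle+O(\rho^2).
\]
Dividing by $\rho$ and letting $\rho\to0$ gives \eqref{eq:opt}. This completes the proof of Theorem \ref{thm:control}. \qed

\end{document}
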